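# Finite-sample properties of Bayesian empirical likelihood for a mean vector

Claude

*Autonomous unpublished manuscript*

**Abstract:** The posterior formed from a prior and an empirical likelihood is usually justified by large sample arguments. For the mean of $d$-dimensional data, we give an exact description of it that holds for every sample. Suppose that the prior is worth at most $k$ observations, in the sense of an inequality on its logarithmic gradient; the flat prior has $k=0$. Then a posterior draw is a Bayesian bootstrap draw with an extra Dirichlet mass $d+k+1$ placed at a point of the convex hull of the data. This point may depend on the bootstrap weights. The marginal posterior of any linear function lies, in likelihood ratio order, between the Bayesian bootstrap distributions with extra mass $d+k$ at its smallest and at its largest observed value, and $d+k$ cannot be reduced. Together with a theorem of Vlassis and Thomas, this yields credible bounds with guaranteed frequentist coverage in finite samples, after a few extreme observations are changed. The guarantee applies to the mean when a one-sided bound on the data is known, and to the mean over the sample range for any continuous distribution. The representation fails, for every fixed extra mass, for the exponentially tilted and the other Cressie–Read likelihoods.

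**Keywords and phrases:** Bayesian bootstrap, Bernstein–von Mises theorem, Cressie–Read divergence, finite-sample coverage, likelihood ratio order.

## 1. Introduction

Empirical likelihood, introduced by Owen [13], permits likelihood inference about a mean without a parametric model. Lazar [9] proposed to insert it in Bayes' formula and asked whether the result deserves to be called a posterior. The question has a Bayesian side and a frequentist side. One would like to know how this distribution is related to a genuine nonparametric posterior, and whether its credible sets cover the parameter as often as they claim.

The answers given so far are asymptotic. On the Bayesian side, [16] obtained the exponentially tilted empirical likelihood from a limit of nonparametric priors, and [8] related empirical likelihood to posterior modes in large samples. It is also known that empirical likelihood maximizes a multinomial likelihood which the Bayesian bootstrap of [15] integrates; see [14]. On the frequentist side, [6] showed that no data-free prior gives coverage error $o(n^{-1/2})$ with the usual empirical likelihood, and [12] turned to data-dependent priors. Further large sample results appear in [4, 20]. Zhong and Ghosh [23] expanded the posterior of a scalar parameter to any order, for the empirical likelihood and its Cressie–Read variants, and proposed the multivariate case for future work. Their work is our starting point.

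In the expansion of [23], the prior and the skewness of the data move the posterior by an amount of order $1/n$. This is also the effect of adding a few observations to the sample. The purpose of this article is to show that, for a mean, the comparison is exact. In any dimension and for every sample, the whole difference between the empirical likelihood posterior and the Bayesian bootstrap can be attributed to $d+k+1$ extra observations, where $k$ measures the strength of the prior (Theorem 1). For a linear function of the mean we obtain the best possible number, $d+k$, and a comparison in likelihood ratio order (Theorem 2). There are no remainder terms and no conditions on the data.

Several finite-sample results are close to ours. Belomestny et al. [3] compared the tails of a scalar Dirichlet mean with normal tails at the root of the empirical likelihood ratio statistic. Their bounds hold up to factors $1\pm\varepsilon$ and require mass of order $\varepsilon^{-2}$ at both end points. Vlassis and Thomas [21] proved Gaffke's conjecture [7] that the Bayesian bootstrap with one added boundary point gives a valid test for a nonnegative mean. The resulting intervals are studied in [11], and the validity of a nonparametric likelihood ratio test is proved in [24]. None of these results concerns the empirical likelihood posterior, which involves a prior and integration over nuisance parameters.

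Theorem 2 lets us transfer the theorem of [21] to that posterior, for data with a known one-sided bound or for the mean over the sample range (Theorem 3). It also gives an explicit Bernstein–von Mises bound that assumes nothing about the nuisance coordinates. Finally, the likelihoods that agree to second order in [23] behave differently here: only the usual empirical likelihood has these exact properties (Theorem 4).

## 2. Basic settings

Let $x_1,\dots,x_n\in\mathbb R^d$ be the data, $H$ their convex hull and $H^\circ$ its interior. We use the estimating function $g(x,\theta)=x-\theta$. For $\theta\in H^\circ$, the empirical likelihood ratio is

$$
R(\theta)=\max\Big\{\prod_{i=1}^n nw_i:\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_ix_i=\theta\Big\},\tag{2.1}
$$

and $R=0$ elsewhere. The maximizing weights are unique and positive. With a Lagrange multiplier $\nu=\nu(\theta)$, they satisfy

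$$
\frac1{nw_i(\theta)}=1+\nu^T(x_i-\theta).\tag{2.2}
$$

A prior density $\rho$ gives the posterior $\Pi$ with density

$$
\pi(\theta)=\frac{\rho(\theta)R(\theta)}{\int_H\rho(\eta)R(\eta)\,d\eta}.\tag{2.3}
$$

We make one assumption on the prior, which is allowed to depend on the data.

**Assumption 1.** The function $\rho$ is positive and continuously differentiable on $H^\circ$, and for some $k\ge0$,
$$
(\theta-x_i)^T\nabla\log\rho(\theta)\le k,\qquad \theta\in H^\circ,\ i=1,\dots,n.
$$

We then say that the prior is *worth at most $k$ observations*. The inequality extends by linearity from the $x_i$ to every $x\in H$. Integration along a segment shows that it is equivalent to

$$
\rho\{(1-s)\theta+sx\}\ge(1-s)^k\rho(\theta),\qquad \theta\in H^\circ,\ x\in H,\ 0\le s<1.\tag{2.4}
$$

A fixed interior point can be reached in this way from every $\theta$, with $s$ bounded away from 1. Hence $\rho$ is bounded and (2.3) is well defined.

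Any prior that is positive and continuously differentiable near $H$ has a finite $k$. The following cases are common.

- The flat prior has $k=0$.
- Inequality (2.4) holds if $\rho^{1/k}$ is concave. Thus a Dirichlet prior with parameters $1+k_l\geq1$, on a simplex containing the data, is worth at most $\sum_l k_l$ observations.
- For the $N(\mu,\Sigma)$ prior one may take $k=\max_i(x_i-\mu)^T\Sigma^{-1}(x_i-\mu)/4$.
- For the Cauchy priors used in [23], one may take $k$ to be the sample range divided by the prior scale.

If the data span an affine subspace of dimension $d'<d$, we take interiors and integrals in that subspace. If $d'=0$, the posterior is a point mass. Our results remain true as stated, since Assumption 1 with $k$ implies the same assumption with $k+d-d'$. In proofs we may therefore suppose that $d'=d$.

For a fixed $u\in\mathbb R^d$, write $t_i=u^Tx_i$, $a=\min_i t_i$ and $b=\max_i t_i$. Let $\bar t$ be the average of the $t_i$, and let $\hat\sigma^2=n^{-1}\sum_i(t_i-\bar t)^2$. When $a<b$, let $p$ denote the posterior density of $u^T\theta$. For $c>0$ and $y\in\mathbb R$, define

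$$
M(c,y)=D_0y+\sum_{i=1}^nD_it_i,\qquad (D_0,D_1,\dots,D_n)\sim\mathrm{Dir}(c,1,\dots,1).\tag{2.5}
$$

Its law is the posterior of the mean under a Dirichlet process prior with base measure $c\delta_y$. We write $M_0$ for the Bayesian bootstrap mean, which has no component $D_0$.

The Cressie–Read weights of index $\lambda$ minimize $\sum_i\{(nw_i)^{-\lambda}-1\}/\{\lambda(\lambda+1)\}$ under the constraints in (2.1). As in [23], we take $\lambda\ge0$ or $\lambda\le-1$, and let $R_\lambda(\theta)$ be the product of the resulting $nw_i$. The limit $\lambda=0$ gives $R$, and $\lambda=-1$ gives the exponentially tilted empirical likelihood. By (2.1), $R_\lambda\le R$.

## 3. Lemmas

We first examine what happens to the posterior density when $\theta$ moves towards an observation.

**Lemma 1.** *Under Assumption 1, let $\theta\in H^\circ$, $0\le s<1$ and $\eta=(1-s)\theta+sx_i$. Then*

$$
\pi(\eta)\ge(1-s)^{n+k}\{1+s/w_i(\theta)\}\,\pi(\theta),\tag{3.1}
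$$

$$
\pi(\eta)\ge(1-s)^{n+k}\exp\{s/w_i(\eta)\}\,\pi(\theta).\tag{3.2}
$$

*Proof.* By (2.4), it suffices to prove both inequalities for $R$, with $k=0$. Multiply the weights $w_l(\theta)$ by $1-s$ and add $s$ to the $i$th. The new weights are feasible at $\eta$, and their product gives (3.1).

Next, let $\nu$ be the multiplier at $\eta$. The inequality between the geometric and arithmetic means, with (2.2), gives

$$
\Big\{\frac{R(\theta)}{R(\eta)}\Big\}^{1/n}\le\sum_{l=1}^n\frac{w_l(\theta)}{nw_l(\eta)}=1+\nu^T(\theta-\eta)=\frac1{1-s}\Big\{1-\frac{s}{nw_i(\eta)}\Big\}.
$$

The last step uses $\theta-\eta=-s(x_i-\eta)/(1-s)$. Now (3.2) follows from $1-y\le e^{-y}$. □

The second inequality shows that a random step towards $x_i$ produces a density that is dominated by the share of the posterior carried by the $i$th weight.

**Lemma 2.** *Under Assumption 1, put $N=n+d+k+1$. Let $\theta\sim\pi$ and $U\sim\mathrm{Beta}(1,N)$ be independent. Then $(1-U)\theta+Ux_i$ has a density $\pi_i$ satisfying $\pi_i\le Nw_i\pi$ on $H^\circ$ and vanishing elsewhere.*

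*Proof.* The new point lies in $H^\circ$. Since $N-1-d=n+k$, a change of variables and (3.2) give, for $\eta\in H^\circ$,

$$
\pi_i(\eta)=N\int_0^1(1-s)^{n+k}\,\pi\Big(\frac{\eta-sx_i}{1-s}\Big)ds\le N\pi(\eta)\int_0^1e^{-s/w_i(\eta)}ds\le Nw_i(\eta)\pi(\eta).\qquad\square
$$

We turn to marginal densities, and suppose for the rest of this section that $a<b$. For positive multiplicities $\beta=(\beta_1,\dots,\beta_n)$ and $t\in(a,b)$, put $y_i=t_i-t$. Let $\nu_\beta(t)$ be the root of

$$
\sum_{i=1}^n\frac{\beta_iy_i}{1+\nu y_i}=0\tag{3.3}
$$

in the interval where all $1+\nu y_i>0$. The left side decreases strictly from $+\infty$ to $-\infty$ on this interval, so the root is unique. With $A=\sum_i\beta_i$, the quantity $A\nu_\beta(t)$ is the score of the scalar empirical likelihood in which $t_i$ is counted $\beta_i$ times.

The next lemma says that integrating out a nuisance parameter has the effect of one additional observation, spread over the sample.

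**Lemma 3.** *Under Assumption 1, put $A=n+d+k-1$. Then $\log p$ is locally Lipschitz on $(a,b)$. At each point $t$ where it is differentiable, there are multiplicities $\beta_i\ge1$, depending on $t$, such that*
$$
\sum_{i=1}^n\beta_i=A,\qquad(\log p)'(t)=A\nu_\beta(t).
$$

*Proof.* Up to a constant factor, $p(t)$ is the integral of $\pi$ over the slice $u^T\theta=t$. It is therefore positive and finite on $(a,b)$. Let $\bar w_i$ be the posterior mean of $w_i(\theta)$ on this slice. Then $\sum_i\bar w_i=1$ and $\sum_i\bar w_iy_i=0$.

The map $\theta\mapsto(1-s)\theta+sx_i$ sends this slice into the slice at $t+sy_i$, and multiplies volumes by $(1-s)^{d-1}$. Integrating (3.1) and applying Jensen's inequality to $1/w_i$, we get

$$
p(t+sy_i)\ge(1-s)^A(1+s/\bar w_i)\,p(t).\tag{3.4}
$$

Use (3.4) at $t$ with $t_i=b$, and at $t'>t$ with $t_i=a$. This gives
$$
\Big(\frac{b-t'}{b-t}\Big)^A\le\frac{p(t')}{p(t)}\le\Big(\frac{t'-a}{t-a}\Big)^A,
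$$
so $\log p$ is locally Lipschitz.

At a point of differentiability, put $\nu=(\log p)'(t)/A$. Taking logarithms in (3.4), dividing by $s$ and letting $s\downarrow0$ yields $A(1+\nu y_i)\ge1/\bar w_i$. Hence $\beta_i=A\bar w_i(1+\nu y_i)$ is at least 1. The two identities for the $\bar w_i$ show that $\sum_i\beta_i=A$ and that $\nu$ solves (3.3). □

One more observation suffices to pass from the scalar empirical likelihood to a Dirichlet mean.

**Lemma 4.** *Let $\beta_i\ge1$ and $A=\sum_i\beta_i$. Let $f$ be the density of $D_0b+\sum_iD_it_i$, where $D\sim\mathrm{Dir}(1,\beta_1,\dots,\beta_n)$. Then $f$ is log-concave, and $(\log f)'(t)\ge A\nu_\beta(t)$ for almost every $t\in(a,b)$.*

*Proof.* See Appendix A. □

Our last lemma measures the effect of the extra mass.

**Lemma 5.** *Let $c\ge1$, and suppose that $y,t_1,\dots,t_n$ lie in an interval of length $\ell$. Then*
$$
\sup_t\big|\mathrm{pr}\{M(c,y)\le t\}-\mathrm{pr}(M_0\le t)\big|\le\frac{c\,\ell}{\hat\sigma\sqrt n}.
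$$

*Proof.* We may write $M(c,y)=(1-D_0)M_0+D_0y$, with $D_0$ independent of $M_0$. Thus $|M(c,y)-M_0|\le\ell D_0$, and $ED_0\le c/(n+1)$. The variable $M_0$ has a log-concave density and variance $\hat\sigma^2/(n+1)$. A log-concave density is bounded by the reciprocal of its standard deviation [10, Lemma 5.5]. Conditioning on $D_0$ gives the bound $c\ell/(\hat\sigma\sqrt{n+1})$. □

## 4. Main results

We begin with the joint posterior.

**Theorem 1 (Dirichlet Representation).** *Let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary, and let Assumption 1 hold. On some probability space there are*
$$
(D_0,D_1,\dots,D_n)\sim\mathrm{Dir}(d+k+1,1,\dots,1)
$$
*and a random point $C\in H$, possibly dependent on $D$, such that*

$$
D_0C+\sum_{i=1}^nD_ix_i\tag{4.1}
$$

*has exactly the distribution $\Pi$.*

*Proof.* See Appendix B. □

Consequently, for every continuous function $\psi$ on $H$, the posterior of $\psi(\theta)$ is stochastically between the laws of

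$$
\min_{x\in H}\psi\Big(D_0x+\sum_iD_ix_i\Big)\qquad\text{and}\qquad\max_{x\in H}\psi\Big(D_0x+\sum_iD_ix_i\Big).
$$

No smoothness is needed, so the bounds apply, for instance, to the largest of several means. In Dempster's terminology [5], $\Pi$ lies between the lower and upper probabilities of the random set $D_0H+\sum_iD_ix_i$. For linear functions, a stronger comparison holds with one observation less.

**Theorem 2 (Likelihood Ratio Bounds).** *Let Assumption 1 hold, and let $a<b$. Let $f_-$ and $f_+$ be the densities of $M(d+k,a)$ and $M(d+k,b)$. Then $p/f_-$ is nondecreasing and $p/f_+$ is nonincreasing on $(a,b)$. In particular, for all $t$,*

$$
\mathrm{pr}\{M(d+k,b)\le t\}\le\Pi(u^T\theta\le t)\le\mathrm{pr}\{M(d+k,a)\le t\}.\tag{4.2}
$$

*For every $d\ge1$, $k\ge0$ and $n>d$, there are data and a prior for which (4.2) fails if $d+k$ is replaced by any smaller number.*

*Proof.* Put $A=n+d+k-1$, and label the data so that $t_n=b$. Let $\beta^*=(1,\dots,1,1+A-n)$. Fix a point $t$ where $\log p$ is differentiable, and take $\beta$ from Lemma 3.

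One obtains $\beta^*$ from $\beta$ by moving all the excesses $\beta_i-1$ to $t_n$. Since $y/(1+\nu y)$ increases with $y$, this cannot decrease the left side of (3.3). Hence $\nu_\beta(t)\le\nu_{\beta^*}(t)$. For $\beta^*$, the density in Lemma 4 is $f_+$. Therefore, almost everywhere,
$$
(\log p)'(t)=A\nu_\beta(t)\le A\nu_{\beta^*}(t)\le(\log f_+)'(t).
$$
Both logarithms are locally Lipschitz, so $p/f_+$ is nonincreasing. Replacing $u$ by $-u$ gives the assertion about $f_-$. Likelihood ratio order implies stochastic order, which is (4.2). The last statement is proved in Section 5.1. □

Inequality (4.2) holds trivially when $a=b$. Its two sides are the bounds of Walley's imprecise Dirichlet model [22] on the observed values, with $d+k$ hidden observations.

**Remark 1.** Likelihood ratio order is preserved when all the densities are multiplied by the same function. Let $d=1$, and let $\rho$ be *any* prior that gives $(a,b)$ positive finite mass. Applying Theorem 2 to the flat prior shows that the posterior under $\rho$ lies between the normalized densities $\rho f_-$ and $\rho f_+$, each formed with a single extra observation.

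**Corollary 1 (Bernstein–von Mises Bound).** *Under Assumption 1, for every sample with $a<b$,*
$$
\sup_t\Big|\Pi(u^T\theta\le t)-\Phi\Big\{\frac{\sqrt n(t-\bar t)}{\hat\sigma}\Big\}\Big|\le\frac{(d+k+2)(b-a)}{\hat\sigma\sqrt n}.
$$

*Proof.* Put $\hat\delta=(b-a)/(\hat\sigma\sqrt n)$, so that $\hat\delta\ge2/\sqrt n$. By monotonicity it suffices to consider $t\in[a,b]$. By (4.2) and Lemma 5, the posterior probability is within $(d+k)\hat\delta$ of
$$
\mathrm{pr}(M_0\le t)=\mathrm{pr}\Big\{\sum_iE_i(t_i-t)\le0\Big\},
$$
where the $E_i$ are independent standard exponential variables.

Put $z=\sqrt n(t-\bar t)/\hat\sigma$ and $\zeta=z(1+z^2/n)^{-1/2}$. The Berry–Esseen inequality for independent summands holds with constant $0.56$ [18], and $E|E_1-1|^3<2.42$. So the last probability is within $1.36\hat\delta$ of $\Phi(\zeta)$.

Finally, $z=\zeta(1-\zeta^2/n)^{-1/2}$. If $\zeta^2\le n/2$, then $|\Phi(z)-\Phi(\zeta)|\le|\zeta|^3\Phi'(\zeta)/n\le1/n$. Otherwise this difference is at most $1-\Phi(|\zeta|)\le1/(2\zeta^2)\le1/n$. Since $1/n\le\hat\delta/2$, the result follows. □

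For independent and identically distributed data with $0<\mathrm{var}(u^TX_1)<\infty$ and bounded $d+k$, the bound tends to zero almost surely. The other coordinates need not have any moments.

**Example 1.** The moment matching priors of [23] are designed to remove the leading difference between the posterior mean and the sample mean $\bar x$. By (4.2), for every $u$,
$$
u^T\!\int\theta\,d\Pi\le\frac{n\,u^T\bar x+(d+k)\max_iu^Tx_i}{n+d+k}.
$$
Since $H$ is the intersection of its supporting half-spaces, it follows that
$$
\int\theta\,d\Pi=\frac{n\bar x+(d+k)x^*}{n+d+k}\qquad\text{for some }x^*\in H.
$$
Thus the posterior mean has the form familiar from conjugate analysis, with a data-dependent prior centre.

We next consider frequentist coverage. We use the theorem of Vlassis and Thomas [21], as stated in [11, Theorem 2.1], after a change of location and scale. Let $T_1,\dots,T_n$ be independent, with $T_i\ge a_0$ and $ET_i\le\tau$. Let $D\sim\mathrm{Dir}(1,\dots,1)$ be independent of them, and put
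$$
K=\mathrm{pr}\Big(D_0a_0+\sum_{i=1}^nD_iT_i\le\tau\ \Big|\ T_1,\dots,T_n\Big).
$$
Their theorem states that

$$
\mathrm{pr}(K\le\alpha)\le\alpha,\qquad0\le\alpha\le1.\tag{4.3}
$$

In the next theorem, observations $X_i\in\mathbb R^d$ are ranked by $T_i=u^TX_i$. The integer $j$, the prior and any added point may all be chosen, measurably, after seeing the data.

**Theorem 3 (Finite-Sample Coverage).** *Modify the sample as described in (a) or (b). Suppose that $j\ge d$ and that the prior satisfies Assumption 1 for the modified sample with $k=j-d$. For $0<\alpha<1$, let $L_\alpha$ be the $\alpha$-quantile of $u^T\theta$ under the posterior (2.3) of the modified sample.*

*(a) Let the $X_i$ be independent, with $T_i\ge a_0$ for a known $a_0$, and $ET_i=\tau$. Delete the $j\le n$ largest observations and add one point $x_0$ with $u^Tx_0=a_0$. Then $\mathrm{pr}(L_\alpha\le\tau)\ge1-\alpha$.*

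*(b) Let the $X_i$ be independent and identically distributed, and let $T_1$ have any continuous law $P$. Delete the $j+1\le n-1$ largest observations. Then $\mathrm{pr}(L_\alpha\le\tau_n)\ge1-\alpha$, where $\tau_n$ is the mean of $P$ conditioned on the interval $(\min_iT_i,\max_iT_i)$.*

*Proof.* (a) Let $b'$ be the largest value of $u^Tx$ in the modified sample. By (4.2), the posterior of $u^T\theta$ is stochastically smaller than the average, with uniform Dirichlet weights, of the $n+1$ numbers
$$
a_0,\ T_{(1)},\dots,T_{(n-j)},\ \underbrace{b',\dots,b'}_{j}.
$$
Each deleted value is at least $b'$. Restoring the deleted values in place of the copies of $b'$ therefore gives

$$
\Pi(u^T\theta\le\tau)\ge K\tag{4.4}
$$

for every sample. If $L_\alpha>\tau$, the left side is less than $\alpha$. By (4.3), this has probability at most $\alpha$.

(b) Condition on $T_{(1)}$ and $T_{(n)}$. The other $n-2$ values, taken in their original order, are independent, exceed $T_{(1)}$ and have mean $\tau_n$. The modified sample arises from these $n-2$ observations by deleting the $j$ largest and adding a point with $u^Tx=T_{(1)}$. Hence (4.4) and (4.3) apply conditionally, with $a_0=T_{(1)}$ and $\tau=\tau_n$. □

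Upper bounds follow on replacing $u$ by $-u$. Suppose that the $T_i$ are identically distributed and bounded, with variance $\sigma^2>0$, and that $j=o(\sqrt n)$. Applying Corollary 1 to the modified sample gives $L_\alpha=\bar T+\sigma\Phi^{-1}(\alpha)/\sqrt n+o_P(n^{-1/2})$. In this case the guarantee costs nothing to first order.

The coverage error of the unmodified posterior can also be bounded.

**Corollary 2.** *Let the $X_i$ be independent and identically distributed, with $T_i\in[a_0,b_0]$, $ET_i=\tau$ and $\mathrm{var}(T_i)=\sigma^2>0$. Let Assumption 1 hold almost surely with a nonrandom $k$. Then*
$$
\sup_{0<\alpha<1}\big|\mathrm{pr}\{\Pi(u^T\theta\le\tau)\le\alpha\}-\alpha\big|\le\frac{2(d+k+2)(b_0-a_0)}{\sigma\sqrt n}.
$$

*Proof.* Put $\delta=(b_0-a_0)/(\sigma\sqrt n)\ge2/\sqrt n$. From $\hat\sigma^2=n^{-1}\sum_i(T_i-\tau)^2-(\bar T-\tau)^2$ we get
$$
E|\hat\sigma^2-\sigma^2|\le\sigma^2(\delta+1/n)\le\tfrac32\sigma^2\delta.
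$$
Markov's inequality gives $\mathrm{pr}(\hat\sigma<\sigma/2)\le2\delta$.

Given the data, let $K=\mathrm{pr}\{M(1,a_0)\le\tau\}$ and $K'=\mathrm{pr}\{M(1,b_0)\ge\tau\}$. Both satisfy (4.3), the second by reflection. When $\hat\sigma\ge\sigma/2$, Lemma 5 and (4.2) give
$$
K-\Delta\le\Pi(u^T\theta\le\tau)\le1-K'+\Delta,\qquad\Delta=2(d+k+1)\delta.
$$
So the probability in the statement is within $\Delta+2\delta$ of $\alpha$. □

## 5. Examples

### 5.1. Multinomial data

Let the data take the values $0,e_1,\dots,e_d$, where the $e_l$ are the unit vectors, with positive counts $n_0,\dots,n_d$. Put $u=(1,\dots,1)^T$ and $t=u^T\theta$. The prior $\rho=t^k$ satisfies Assumption 1, and $R(\theta)\propto(1-t)^{n_0}\prod_l\theta_l^{n_l}$. The posterior of $t$ is therefore
$$
\mathrm{Beta}(n-n_0+d+k,\ n_0+1),
$$
while $M(c,1)\sim\mathrm{Beta}(n-n_0+c,n_0)$. As $t\downarrow0$, their distribution functions have orders $t^{n-n_0+d+k}$ and $t^{n-n_0+c}$. The first inequality in (4.2) thus requires $c\ge d+k$, which completes the proof of Theorem 2. It also follows that the mass in Theorem 1 is within one of the best possible.

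The number of deletions in Theorem 3(a) cannot be reduced either. Fix an integer $j<d+k$ and $n\ge d(j+1)$. Let $X_i$ equal each $e_l$ with probability $\tau/d$, and $0$ otherwise. With probability proportional to $\tau^n$, the sample has no zeros and contains each $e_l$ at least $j+1$ times.

On that event, delete $j$ observations and add $x_0=0$. The posterior becomes $\mathrm{Beta}(n-j+d+k,2)$, which gives $[0,\tau]$ a probability that is $o(\tau^n)$ as $\tau\downarrow0$. If $\alpha$ is twice this probability, then $\mathrm{pr}(L_\alpha>\tau)>\alpha$ for small $\tau$.

### 5.2. Heavy tailed data

Take $d=1$, a flat prior, and a sample of size $n\ge3$ from any continuous distribution, such as the Cauchy. Compute the posterior $0.025$-quantile without the two largest observations, and the posterior $0.975$-quantile without the two smallest. By Theorem 3(b), these bounds enclose $\tau_n$ with probability at least $0.95$.

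When the population mean exists, $\tau_n$ converges to it almost surely. No informative interval can give the same guarantee for the population mean over all continuous distributions that have one [1].

### 5.3. Comparison with the other Cressie–Read likelihoods

**Theorem 4.** *Let $d=1$, let the prior be flat, and replace $R$ by $R_\lambda$, where $\lambda>0$ or $\lambda\le-1$. There is a distribution on $\{0,1,2\}$, with mean $\tau$, and there are exponentially small levels $\alpha_n$ with the following property. For every fixed $j$, the bound constructed as in Theorem 3(a), with $a_0=0$, satisfies*
$$
\limsup_{n\to\infty}\frac{\mathrm{pr}(L_{\alpha_n}>\tau)}{\alpha_n}=\infty.
$$
*Consequently, there is no finite extra mass with which (4.1) or (4.2) holds for all samples.*

*Proof.* See Appendix C. □

## 6. Discussion

For a mean vector and a prior worth $k$ observations, the empirical likelihood posterior is a Bayesian bootstrap with $d+k+1$ additional observations inside the convex hull. For marginal inference, each parameter costs one observation. This explains both the agreement of the posterior with nonparametric Bayesian inference and its frequentist accuracy, without a passage to the limit.

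Since $C$ may depend on the weights, Theorem 1 does not assert that $\Pi$ is the posterior of a single nonparametric prior. We do not know whether its mass can be lowered to $d+k$. Theorem 4 concerns very small levels and does not compare the likelihoods at conventional ones. Finally, our results cover constraints of the form $h(x)-\theta$, by taking $h(x_i)$ as the data. Estimating equations that are nonlinear in $\theta$ or over-identified are not treated here.

## Appendix A: The score of a Dirichlet mean

*Proof of Lemma 4.* A Dirichlet density with parameters at least 1 is log-concave, and linear images preserve log-concavity. So $f$ is log-concave and bounded. Fix $t\in(a,b)$ which is not one of the $t_i$ and at which $f$ is differentiable. Label the data so that $t_n=b$, and put
$$
\nu=\nu_\beta(t),\qquad y_i=t_i-t,\qquad z_i=\frac{y_i}{1+\nu y_i}.
$$
The $z_i$ are nonzero, $\sum_i\beta_iz_i=0$, and the largest of them is $z_n>0$.

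Let $\Gamma_0,\Gamma_1,\dots,\Gamma_n$ be independent gamma variables with unit scale and shapes $1,\beta_1,\dots,\beta_n$. Let $F$ be the density of $S=\sum_{i=1}^n\Gamma_iz_i$. It is log-concave. It is also positive and Lipschitz, because $S$ contains an independent summand with a two-sided exponential law.

Let $F_z$ be the density of $S+z\Gamma_0$. For $z\ne0$ it is continuously differentiable, and

$$
F=F_z+zF_z'.\tag{A.1}
$$

Define $\kappa(z)=F_z(0)=\int_0^\infty F(-zr)e^{-r}dr$.

*Step 1: $\kappa$ is unimodal.* This is related to Ball's convexity theorem [2] for integrals of log-concave functions along rays. We give a direct proof. By reflection, we may assume in this step that $F$ has a mode at $-s_0\le0$. Then $F$ is nonincreasing on $[0,\infty)$, so $\kappa$ is nondecreasing on $(-\infty,0]$. For $z>0$,
$$
z^2e^{s_0/z}\kappa'(z)=\int_0^\infty s\{-F'(-s)\}\,e^{(s_0-s)/z}\,ds.
$$
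The factor $-F'(-s)$ is nonnegative for $s<s_0$ and nonpositive for $s>s_0$. In both cases the integrand is nonincreasing in $z$. So $\kappa'$ changes sign at most once on $(0,\infty)$, and only from positive to negative. Since $\kappa$ is continuous, it is unimodal.

*Step 2: a bound at the largest point.* For bounded $\phi$, we have $E\{\Gamma_i\phi(\Gamma_i)\}=\beta_iE\phi(\Gamma_i+\Gamma_0)$. Therefore
$$
sF(s)=\sum_i\beta_iz_iF_{z_i}(s).
$$
Take the value and the derivative of this identity at $s=0$, and use (A.1). We obtain

$$
\sum_i\beta_iz_i\kappa(z_i)=0,\qquad\sum_i\beta_i\kappa(z_i)=(A-1)F(0).\tag{A.2}
$$

Put $\bar\kappa=(A-1)F(0)/A$ and $r_i=\kappa(z_i)-\bar\kappa$. Then $\sum_i\beta_ir_i=0$ and $\sum_i\beta_ir_iz_i=0$.

Suppose that $r_n>0$, and let $z_*$ be the smallest $z_i$ with $r_i>0$. By Step 1, $r_i>0$ when $z_i\ge z_*$, and $r_i\le0$ otherwise. All terms of $\sum_i\beta_ir_i(z_i-z_*)=0$ are then nonnegative. This forces $r_i=0$ whenever $z_i<z_*$, and so $\sum_i\beta_ir_i>0$, a contradiction.

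Hence $A\kappa(z_n)\le(A-1)F(0)$. By (A.1), this is equivalent to

$$
(A-1)\frac{F'_{z_n}(0)}{F_{z_n}(0)}\ge\frac1{z_n}=\nu+\frac1{b-t}.\tag{A.3}
$$

*Step 3: return to $f$.* Let $J$ be the density of $\Gamma_0y_n+\sum_{i=1}^n\Gamma_iy_i$. This variable equals $G(M-t)$, where $M$ has density $f$ and $G=\sum_{i=0}^n\Gamma_i$ is independent of $M$. Thus
$$
J(s)=E\{G^{-1}f(t+s/G)\}.
$$
Since $f$ is bounded and differentiable at $t$, its difference quotients at $t$ are bounded. Also $G$ has shape $A+1\ge3$, so $EG^{-2}<\infty$. Dominated convergence gives
$$
J(0)=\frac{f(t)}A,\qquad J'(0)=\frac{f'(t)}{A(A-1)}.
$$

Exponential tilting by $e^{-\nu s}$ changes each gamma coefficient $y_i$ to $z_i$. Hence $J(s)$ is proportional to $e^{\nu s}F_{z_n}(s)$. With (A.3),
$$
\frac{f'(t)}{f(t)}=(A-1)\Big\{\nu+\frac{F'_{z_n}(0)}{F_{z_n}(0)}\Big\}\ge A\nu+\frac1{b-t}\ge A\nu.\qquad\square
$$

## Appendix B: Proof of the Dirichlet representation

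The plan is to show that $\Pi$ solves a version of the distributional equation that Sethuraman [17] used to construct the Dirichlet process. Put $m=d+k+1$ and $N=n+m$, and let $\theta$, $U$ and $\pi_i$ be as in Lemma 2. By that lemma,
$$
q_i=Nw_i\pi-\pi_i\ge0.
$$
The integrals of the $q_i$ add up to $N-n=m$. Thus $\pi_0=m^{-1}\sum_iq_i$ is a probability density, and

$$
\pi=\frac mN\pi_0+\frac1N\sum_{i=1}^n\pi_i.\tag{B.1}
$$

We show that $\pi_0$ also results from a step of relative length $U$ towards a point of $H$. The proof uses a separation argument of the kind introduced by Strassen [19].

**Lemma 6.** *There is a random point $Y\in H$, jointly distributed with $(\theta,U)$, such that $(1-U)\theta+UY$ has density $\pi_0$.*

*Proof.* Consider all laws of $(\theta,U,Y)$ on the compact set $H\times[0,1]\times H$ with the prescribed law of $(\theta,U)$. The resulting laws of $(1-U)\theta+UY$ form a convex, weakly compact set $\mathcal C$.

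For a Lipschitz function $\phi$ on $H$, put
$$
\Psi(\eta)=E\min_{x\in H}\phi\{(1-U)\eta+Ux\}.
$$
Choosing near-minimizers from finite subsets of $H$ shows that $\inf_{\mu\in\mathcal C}\int\phi\,d\mu=\int\Psi\pi$. Lipschitz functions are dense among the continuous functions on $H$. By the Hahn–Banach separation theorem, it therefore suffices to prove

$$
\int\phi\,\pi_0\ge\int\Psi\pi\tag{B.2}
$$

for every Lipschitz $\phi$.

The function $\Psi$ is Lipschitz, and so it is differentiable almost everywhere. At points of differentiability, define
$$
\mathcal A_i\Psi(\eta)=\Psi(\eta)-N^{-1}(x_i-\eta)^T\nabla\Psi(\eta).
$$
We claim that

$$
\sum_iw_i\,\mathcal A_i\Psi=\Psi,\qquad\int(\mathcal A_i\Psi)\,\pi_i=\int\Psi\pi,\qquad\mathcal A_i\Psi\le\phi.\tag{B.3}
$$

The first statement follows from the constraints in (2.1).

For the second, note that $-\log(1-U)$ is exponential with rate $N$, and write $\eta_h=x_i+e^{-h}(\eta-x_i)$. By Fubini's theorem, for almost every $\eta$ the function $\Psi$ is differentiable at $\eta_h$ for almost every $h$. For such $\eta$,
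$$
\int_0^\infty Ne^{-Nh}\mathcal A_i\Psi(\eta_h)\,dh=-\int_0^\infty\frac{d}{dh}\big\{e^{-Nh}\Psi(\eta_h)\big\}\,dh=\Psi(\eta).
$$
Integrating against $\pi(\eta)$ proves the second statement.

For the third, put $Q_r(\eta)=\min_{x\in H}\phi\{e^{-r}\eta+(1-e^{-r})x\}$, so that $\Psi=\int_0^\infty Ne^{-Nr}Q_r\,dr$. Because $H$ is convex, a step towards $x_i$ followed by a step towards $x\in H$ is a single step towards a point of $H$. Hence $Q_{r+h}(\eta)\le Q_r(\eta_h)$, and
$$
\Psi(\eta)\le\int_0^hNe^{-Nr}Q_r(\eta)\,dr+e^{-Nh}\Psi(\eta_h).
$$
Subtract $\Psi(\eta)$, divide by $Nh$ and let $h\downarrow0$. Since $Q_r(\eta)\to\phi(\eta)$ as $r\downarrow0$, we get $0\le\phi(\eta)-\mathcal A_i\Psi(\eta)$. This proves (B.3).

Since $q_i\ge0$, the three statements in (B.3) give
$$
m\int\phi\,\pi_0=\sum_i\int\phi\,q_i\ge\sum_i\int(\mathcal A_i\Psi)(Nw_i\pi-\pi_i)=(N-n)\int\Psi\pi.
$$
This is (B.2). □

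*Proof of Theorem 1.* Define a Markov chain on $H$ by
$$
\theta_{l+1}=(1-U_l)\theta_l+U_lY_l.
$$
At each step, draw $U_l\sim\mathrm{Beta}(1,N)$ and a label $I_l$, independently of each other and of the past. The label equals $0$ with probability $m/N$, and each of $1,\dots,n$ with probability $1/N$. If $I_l=i\ge1$, put $Y_l=x_i$. If $I_l=0$, draw $Y_l$ from the conditional law of $Y$ in Lemma 6, given $(\theta,U)=(\theta_l,U_l)$.

By (B.1), $\pi$ is stationary. Take a stationary version of the chain indexed by all integers. The products $\prod_{r=1}^l(1-U_{-r})$ tend to zero almost surely, and $H$ is bounded. Iterating backwards therefore gives
$$
\theta_0=\sum_{l=1}^\infty V_lY_{-l},\qquad V_l=U_{-l}\prod_{r=1}^{l-1}(1-U_{-r}).
$$

Put $D_i=\sum_lV_l1(I_{-l}=i)$. The $V_l$ are stick-breaking weights with parameter $N$, and the labels are independent, identically distributed and independent of these weights. Sethuraman's theorem [17] says that the total weights of the labels are then Dirichlet, with parameters $N$ times the label probabilities. Thus $D\sim\mathrm{Dir}(m,1,\dots,1)$.

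Finally, put $C=D_0^{-1}\sum_lV_l1(I_{-l}=0)Y_{-l}$. This point lies in the closed convex set $H$, and $\theta_0=D_0C+\sum_{i=1}^nD_ix_i$ has distribution $\Pi$. □

## Appendix C: Behavior of the Cressie–Read posteriors in the tail

*Proof of Theorem 4.* Consider samples on $\{0,1,2\}$ with relative frequencies $q$ near $q^*=(1/3,1/3,1/3)$. By strict convexity, tied observations receive equal weights. So
$$
\mathcal I_\lambda(\theta,q)=-n^{-1}\log R_\lambda(\theta)
$$
depends only on $(\theta,q)$. Apply the implicit function theorem to the Lagrange equations, as in [23, Lemma 2]. It shows that the weights are positive and that $\mathcal I_\lambda$ is continuous near $(1,q^*)$, where it vanishes. The same holds for $\mathcal I_0$. Fix $\tau<1$ in this neighborhood, and put $I=\mathcal I_0(\tau,q^*)$.

We have $\mathcal I_\lambda(\tau,q^*)>I$. Indeed, equality would force the two sets of weights to coincide, by uniqueness in (2.1). Then $1/w$ would be a nonconstant affine function of $x\in\{0,1,2\}$. By the Lagrange equations, $(1/w)^{\lambda+1}$ would also be affine, or $\log(1/w)$ if $\lambda=-1$. This is impossible at three points, since these transformations are strictly convex or strictly concave.

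Choose $\tau'<\tau$ in the neighborhood so that $\mathcal I_\lambda(\cdot,q^*)>I$ on $[\tau',\tau]$. The convex function $\mathcal I_0(\cdot,q)$ decreases strictly to the left of the sample mean. Thus $\mathcal I_0(\tau',q^*)>I$, and $\mathcal I_\lambda(\theta,q)\ge\mathcal I_0(\tau',q)$ for $\theta\le\tau'$. By continuity, there is $\varepsilon>0$ such that, for all $q$ near $q^*$,
$$
\mathcal I_\lambda(\theta,q)\ge I+3\varepsilon\qquad\text{for all }\theta\le\tau,
$$
while $\mathcal I_\lambda(\theta,q)\le\varepsilon$ on a fixed interval around 1. For such samples, the posterior probability of $\theta\le\tau$ is $O(e^{-n(I+2\varepsilon)})$.

Let $P$ be the distribution given by the empirical likelihood weights at $(\tau,q^*)$. It has mean $\tau$, and $I=\sum_xq^*_x\log(q^*_x/P_x)$. If $3$ divides $n$, a sample from $P$ has frequencies exactly $q^*$ with probability at least $(n+1)^{-3}e^{-nI}$.

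On that event, deleting $j$ observations and adding a zero changes the sample size by a constant and the frequencies by $O(1/n)$. Put $\alpha_n=e^{-n(I+\varepsilon)}$. For large $n$ we then have $L_{\alpha_n}>\tau$ on the event, and so
$$
\frac{\mathrm{pr}(L_{\alpha_n}>\tau)}{\alpha_n}\ge(n+1)^{-3}e^{n\varepsilon}\longrightarrow\infty
$$
along multiples of 3.

Finally, a representation (4.1) with mass $c$ implies (4.2) with mass $c$, and hence with any integer mass $j\ge c$. If this held for all samples, the proof of Theorem 3(a) would bound the ratio above by 1, a contradiction. □
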